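# Global consistency of Titterington's recursive estimator for mixtures of the classical one-parameter exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Titterington's recursive estimator for a finite mixture is known to approach the set of stationary points of the Kullback–Leibler divergence, provided that its iterates stay in a compact set. We show that it finds the true distribution for mixtures of the normal location, Poisson, binomial (two or more trials), negative binomial and gamma scale families. Both weights and means are estimated, and at least as many components are fitted as are present. The recursion starts from arbitrary distinct means, with weights that count for at least one observation each. The divergence then tends to zero almost surely, with no projection and no assumption on the iterates. For any other one-parameter regular exponential family supported on at least three points, the same holds on the event that the means stay in a compact set. The results also cover online EM with harmonic steps.

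*Keywords:* Recursive estimation; Mixture model; Regular exponential family; Strong consistency; Online EM; Stochastic approximation

## 1. Introduction

A recursive estimator uses each observation once and stores only its current value, which makes it a natural way to fit a mixture to a long stream of data. It also cannot go back over the data with a better starting value. It therefore matters whether a single run, started anywhere, ends at the distribution that generated the data.

Titterington (1984) introduced a recursion that scales the score of the newest observation by the inverse of the complete-data information. Using a theorem of Delyon (1996), Wang and Zhao (2006) showed that for mixtures of a regular exponential family it approaches the set of stationary points of the Kullback–Leibler divergence. Cappé and Moulines (2009) obtained the corresponding result for online EM and allowed the model to be misspecified. These theorems leave two gaps. First, stability of the iterates is assumed, or is enforced by truncation as in Nguyen et al. (2020). The divergence does not provide stability, because it stays bounded when one component drifts away or loses its weight. Second, the stationary set contains false parameters, so consistency does not follow.

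Progress on the second question has concerned population EM, the deterministic iteration in which sample averages are replaced by exact expectations. With fixed weights it can be trapped at false local maxima, even on the line (Jin et al., 2016). Xu et al. (2018) found that estimating the weights helps for two normal components. Recently, Balanov and Bendory (2026) proved that population EM with estimated weights converges to the true density for univariate normal mixtures with known common variance, from any positive weights and distinct means, when enough components are fitted. Theirs is the closest earlier result. We borrow their count of the zeros of the gradient function of Lindsay (1983); related sign patterns appear in Lindsay and Roeder (1997). We also use their two mechanisms of escape from a false limit: small weights grow, and nearby means separate.

In this paper we prove global convergence for the random recursion itself, and for a class of families that includes the normal, Poisson, binomial, negative binomial and gamma. If enough components are fitted, the limit is almost surely the true density. If too few are fitted and the divergence does not vanish, we obtain the conclusion of Wang and Zhao without assuming stability. Our setting is narrower than theirs: each component has one parameter, which is its mean, and the weights are estimated.

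The usual results on avoiding unstable points do not apply here. The noise that would separate two components vanishes when their means coincide, and a component of weight $O(1/n)$ can make jumps of order one. We use instead that the recursion preserves the order of the means along every sample path, and that the total posterior weight given to a component cannot grow faster than the sample size.

Section 2 sets out the model and the recursion. Section 3 contains the convergence theorems and their proofs, and Section 4 discusses what remains open.

## 2. Titterington's recursive estimator

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ whose support $S$ has at least three points. Put $\varphi(\theta)=\log\int e^{\theta y}\nu(dy)$, and assume that $\Theta=\{\varphi<\infty\}$ is nonempty and open. Then $\varphi'$ is an increasing smooth bijection from $\Theta$ onto the interior $M=(a,b)$ of the convex hull of $S$ (Brown, 1986). Write $\theta(\mu)$ for its inverse,
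$$f_\mu(y)=\exp\{\theta(\mu)y-\varphi(\theta(\mu))\}$$
for the density with mean $\mu$, and $v(\mu)$ for its variance. Since
$$\partial_\mu\log f_\mu(y)=(y-\mu)/v(\mu),\tag{1}$$
the value $f_\mu(y)$ increases as $\mu$ moves towards $y$.

The observations are i.i.d. with density $p=\sum_{l=1}^m\omega_l^0f_{\mu_l^0}$, where $\omega_l^0>0$ and $\mu_1^0<\dots<\mu_m^0$. We denote the true parameter by $\lambda^0$, the true mixing measure by $G^0$, and a generic observation by $Y$. We fit $K$ components. At time $n$ the estimate $\lambda^{(n)}$ consists of weights $\omega_j^{(n)}$ and means $\mu_j^{(n)}$, with mixing measure $G_n$ and density $q_n$. The superscript $(n)$ is dropped when no confusion can arise.

Put $\rho_n(\mu)=f_\mu(y_{n+1})/q_n(y_{n+1})$, so that $r_j=\omega_j\rho_n(\mu_j)$ is the posterior probability of component $j$. The complete-data information $I_{CF}$ is block diagonal. Its entry for $\mu_j$ is $\omega_j/v(\mu_j)$, and its block for $\omega=(\omega_1,\dots,\omega_{K-1})^{\mathrm T}$ has inverse $\operatorname{diag}(\omega)-\omega\omega^{\mathrm T}$. Titterington's step, which is $(n+1)^{-1}I_{CF}^{-1}$ times the score of $y_{n+1}$, therefore reads
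$$\omega_j^{(n+1)}=\omega_j+\frac{r_j-\omega_j}{n+1},\qquad \mu_j^{(n+1)}=T_n(\mu_j),\qquad T_n(\mu)=\mu+\alpha_n(\mu)(y_{n+1}-\mu),\tag{2}$$
with
$$\alpha_n(\mu)=\rho_n(\mu)/(n+1).\tag{3}$$
Online EM with step $1/(n+1)$ is also of the form (2), with
$$\alpha_n(\mu)=\rho_n(\mu)/(n+\rho_n(\mu)).\tag{4}$$
Everything below applies to both choices.

We start at a time $n_0$ from weights summing to one and means such that
$$n_0\,\omega_j^{(n_0)}\ge1\ \text{ for all }j,\qquad a<\mu_1^{(n_0)}<\dots<\mu_K^{(n_0)}<b.\tag{5}$$
Any positive weights qualify if the counter $n_0$ is large enough. Some such condition is needed for (3), since otherwise one step can make a Poisson mean negative.

## 3. Convergence results

We begin with the condition on the family and five lemmas. Throughout, $\mathcal F_n$ is generated by the observations up to $y_n$. The letters $c,C$ denote positive constants that may change from line to line and may depend on the sample path, but not on $n$.

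**Definition.** An endpoint $e\in\{a,b\}$ is *tame* if one of the following holds.

- (E1) $e$ is infinite. As $\mu\to e$, the variance stays bounded away from zero, the kurtosis stays bounded, and $|\theta(\mu)-\theta_0|\sqrt{v(\mu)}/\log|\mu|\to\infty$ for one, hence every, $\theta_0\in\Theta$.
- (E2) $e$ is finite and $S\subset\mathbb Z$.
- (E3) $e$ is finite and $\nu\{y:|y-e|\le t\}\sim c\,t^\kappa$ as $t\downarrow0$, for some $c,\kappa>0$.

The family is tame if both endpoints are.

The kurtosis equals $3+v''+v'^2/v$, which is bounded at an infinite endpoint when $v$ is a polynomial of degree at most two. Hence the normal family with known variance satisfies (E1) at both ends. The Poisson family, and the negative binomial with known index, satisfy (E2) and (E1). The binomial satisfies (E2) at both ends. The gamma family with known shape satisfies (E3) and (E1). This last case includes exponential mixtures and, after squaring the data, centered normal mixtures with unknown variances.

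We must allow means to reach the ends of the compact interval $[a,b]\subset[-\infty,\infty]$. For an endpoint $e$, put $f_e=1_{\{e\}}/\nu\{e\}$ if $e$ is an atom of $\nu$, and $f_e=0$ otherwise. Then $\mu\mapsto f_\mu(y)$ is continuous on $[a,b]$ for $\nu$-almost every $y$. Indeed, for $y\in S\setminus\{e\}$, we have $\theta y-\varphi(\theta)\to-\infty$ at the corresponding end of $\Theta$. This follows from concavity if that end is infinite, and from $\varphi\to\infty$ if it is finite. At an atom $y=e$, dominated convergence applies.

Let $G$ be a probability measure carried by at most $K$ points of $[a,b]$, with at least one atom in $M$. Define $q_G=\int f_\mu\,G(d\mu)$ and
$$V(G)=E\log\frac{p(Y)}{q_G(Y)},\qquad W_G(\mu)=E\frac{f_\mu(Y)}{q_G(Y)},\qquad B_G(\mu)=E\frac{(Y-\mu)f_\mu(Y)}{q_G(Y)}.$$
We allow $W_G=\infty$, and write $W_n,B_n$ when $G=G_n$. Near an atom of $G$ in $M$ we have $f_\mu/q_G\le Ce^{\eta|y|}$ with $\eta$ as small as we please. There $W_G$ is smooth and $B_G=vW_G'$. We call $G$ *stationary* if $W_G=1$ at all its atoms and $B_G=0$ at its atoms in $M$.

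If such measures converge weakly, $G_t\to G$, and $\mu_t\to\mu\in[a,b]$, then $q_{G_t}\to q_G$ almost everywhere and
$$V(G_t)\to V(G),\qquad \liminf W_{G_t}(\mu_t)\ge W_G(\mu).\tag{6}$$
If $\mu\in M$ is an atom of $G$, then also
$$B'_{G_t}(\mu_t)\to B'_G(\mu).\tag{7}$$
The second part of (6) is Fatou's lemma, and (7) follows by dominated convergence from the exponential bound above. For the first part of (6), an atom in $M$ gives $\log q_{G_t}\ge-C(1+|y|)$. The upper bound $\sup_\mu\log f_\mu$ is integrable because, by Chernoff's inequality, $\sup_\mu\log(f_\mu/f_{\mu_l^0})$ exceeds $z$ with probability at most $2e^{-z}$ under $f_{\mu_l^0}$.

**Lemma 1** (Pólya and Szegő, 1976, Part V). *A nonzero function $\sum_iP_i(y)e^{\theta_iy}$, with distinct real $\theta_i$ and real polynomials $P_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros, counted with multiplicity. If the $P_i$ are constants, the number of zeros is at most the number of sign changes among these constants, ordered by $\theta_i$.*

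For the normal family, parts (a) and (b) of the next lemma are essentially Proposition 3.1 of Balanov and Bendory (2026). We give a proof by interpolation that allows atoms at the endpoints and infinite values of $W_G$.

**Lemma 2** (False stationary measures). *Let $G$ be stationary with $V(G)>0$. Let $x_1<\dots<x_L$ be its atoms in $M$, and let $q^\circ$ be their contribution to $q_G$. Let $S'$ be $S$ without the endpoints charged by $G$. Then*

*(a) $L<m$, $\mu_1^0<x_1$ and $x_L<\mu_m^0$;*

*(b) $W_G>1$ on $M\setminus\{x_1,\dots,x_L\}$, and $B_G'(x_l)>0$ for every $l$;*

*(c) $p>q^\circ$ at $\inf S'$ and at $\sup S'$, whenever these are finite.*

**Proof.** At a charged endpoint $e$, the equation $W_G(e)=1$ says that $\nu\{e\}>0$ and $p(e)=q_G(e)$. Put $d=p-q^\circ$. Since $V(G)>0$, the set $S'\cap\{d\ne0\}$ has positive measure. Let $\theta_l=\theta(x_l)$, and let $\mathcal U$ be the span of $e^{\theta_1y},ye^{\theta_1y},\dots,e^{\theta_Ly},ye^{\theta_Ly}$. Stationarity gives
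$$\int_{S'}\frac{u\,d}{q^\circ}\,d\nu=0\qquad(u\in\mathcal U).\tag{8}$$

The function $d$ is an exponential sum with at most $L$ negative and $m$ positive coefficients, so it has at most $2L$ zeros. Let $\xi_1<\dots<\xi_t$ be the points of $(\inf S',\sup S')$ where it changes sign. Suppose $t<2L$. Some nonzero combination $u$ of the first $t+1$ generators of $\mathcal U$ vanishes at all the $\xi_i$. By Lemma 1 these zeros are simple and there are no others. Then $ud$ has one sign on $S'$ and is nonzero wherever $d$ is, contradicting (8).

Hence $t=2L$, and the $\xi_i$ are all the zeros of $d$. The coefficients of $d$ have $2L$ sign changes. So each $\theta_l$ carries a negative coefficient, at least $L+1$ coefficients are positive, and the first and last are positive. This proves (a). It also shows that $d>0$ outside $[\xi_1,\xi_{2L}]$, which proves (c).

By Lemma 1 there are $u_i\in\mathcal U$ with $u_i(\xi_j)=1_{\{i=j\}}$. Put
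$$U(\theta,y)=e^{\theta y}-\sum_{i=1}^{2L}e^{\theta\xi_i}u_i(y).$$
Interpolation reproduces $\mathcal U$, so $U=\partial_\theta U=0$ at each $\theta_l$. For $y\notin\{\xi_i\}$, Lemma 1 in the variable $\theta$ shows that these zeros are exactly double and that there are no others. Thus $U(\cdot,y)$ has one sign off the $\theta_l$, and $\partial_\theta^2U(\theta_l,y)$ has that sign too.

To identify the sign, fix $\theta>\theta_L$. By Lemma 1, $U(\theta,\cdot)$ has exactly the simple zeros $\xi_i$, and it is positive near $+\infty$. The sign is therefore that of $d(y)$. By (8),
$$e^{\varphi(\theta)}\{W_G(\varphi'(\theta))-1\}=\int_{S'}\frac{U(\theta,y)\,d(y)}{q^\circ(y)}\,\nu(dy).$$
The right side is positive off the $\theta_l$ and has a positive second derivative at each of them. This proves (b). □

**Lemma 3** (Pathwise bounds). *Put $N_j=n\omega_j$ and $\alpha_j=\alpha_n(\mu_j)$. Almost surely the following hold.*

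*(a) $N_j^{(n+1)}=N_j+r_j$ and $r_j/(N_j+1)\le\alpha_j<r_j/N_j\le1$. Moreover $\sum_nr_j/N_j^2\le2$ and $\sum_{i<n}r_j^{(i)}/N_j^{(i)}=\log N_j^{(n)}+O(1)$.*

*(b) If $\mu<\mu'$ and $\alpha_n(\mu),\alpha_n(\mu')<1$, then $T_n(\mu)<T_n(\mu')$. In particular, $a<\mu_1<\dots<\mu_K<b$ at all times.*

*(c) If $a$ is finite, then $\mu_j-a\ge c/N_j$. For every convex $h\ge0$,*
$$N_j^{(n)}h(\mu_j^{(n)})\le2n_0\,h(\mu_j^{(n_0)})+3\sum_{n_0<i\le n}h(y_i).\tag{9}$$

*(d) For every $j$,*
$$\sum_{n_0\le i<n}\frac{W_i(\mu_j^{(i)})}{i}=\log N_j^{(n)}+O(1)\le\log n+O(1).\tag{10}$$

**Proof.** (a) The first identity is (2), and it gives $N_j\ge1$. The gain $\alpha_j$ is $r_j/(N_j+\omega_j)$ under (3) and $r_j/(N_j+r_j)$ under (4). The sums are handled by $r/N^2\le2/N-2/(N+r)$ and $0\le r/N-\log(1+r/N)\le r/N^2$.

(b) Write $y=y_{n+1}$. If $\mu<\mu'\le y$, then $\alpha_n(\mu)\le\alpha_n(\mu')$ by (1). Hence
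$$y-T_n(\mu)=(1-\alpha_n(\mu))(y-\mu)>(1-\alpha_n(\mu'))(y-\mu')=y-T_n(\mu').$$
The case $y\le\mu<\mu'$ is symmetric. If $\mu<y<\mu'$, then $T_n(\mu)<y<T_n(\mu')$. The means remain in $M$ because $\alpha_j<1$.

(c) The mean $\mu_j^{(n)}$ is a convex combination of its initial value and the observations. The initial value has coefficient $\pi=\prod_{i<n}(1-\alpha_j^{(i)})$, and $y_{i+1}$ has coefficient $\alpha_j^{(i)}\prod_{i<l<n}(1-\alpha_j^{(l)})$. By (a),
$$1-\alpha_j^{(l)}\le(N_j^{(l)}+1)/(N_j^{(l+1)}+1).$$
So these coefficients are at most $2n_0/N_j^{(n)}$ and $3/N_j^{(n)}$ respectively, and (9) is Jensen's inequality. Since $\alpha_j<1$ and $\sum\alpha_j^2<\infty$, we also have $\log\pi\ge-\sum_{i<n}\alpha_j^{(i)}-C\ge-\log N_j^{(n)}-C$. This gives the lower bound on $\mu_j-a$.

(d) We have $E[r_j/N_j\mid\mathcal F_n]=W_n(\mu_j)/n$. By (a), the centered sum of the $r_j/N_j$ is an $L^2$-bounded martingale, so it converges. Now (10) follows from (a). □

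The next lemma adapts the ODE method, with the use of Sard's theorem familiar from Benaïm (1999), to limits on the boundary of the parameter space. Put $z_j=\omega_j\mu_j$ and $s^{(n)}=(\omega_j,z_j)_{j\le K}$.

**Lemma 4** (The limit set). *Almost surely $V(G_n)$ converges, and the set $\Gamma$ of weak limit points of $(G_n)$ is compact, connected and consists of stationary measures. Moreover, for every $R>1$,*
$$\max_{n\le n'\le Rn}|s^{(n')}-s^{(n)}|\to0.\tag{11}$$

**Proof.** By (9) with $h(y)=y^2$, we have $z_j^2\le C\omega_j$. So $(s^{(n)})$ is bounded, and its limit set $\Sigma$ is compact. The map $G(s)=\sum_{\omega_j>0}\omega_j\delta_{z_j/\omega_j}$ is continuous on the closure of the sequence, and $\Gamma=G(\Sigma)$.

The increment of $N_j\mu_j$ is $r_jy_{n+1}+\{(N_j+r_j)\alpha_j-r_j\}(y_{n+1}-\mu_j)$. The factor in braces is at most $r_j/N_j$ in absolute value. Since $Y$ has an exponential moment, the observations and the means are $O(\log n)$. Hence
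$$n(\omega_j,z_j)=\sum_{i<n}r_j^{(i)}(1,y_{i+1})+O(\log^2n).\tag{12}$$
In particular $s^{(n+1)}-s^{(n)}\to0$, so $\Sigma$ and $\Gamma$ are connected.

Every $G\in\Gamma$ has an atom in $M$. Otherwise, along a subsequence, one of $\omega_j$, $z_j-a\omega_j$, $b\omega_j-z_j$ would tend to zero for each $j$. With $h(y)=\min(1,y-a,b-y)$, (12) would give $n^{-1}\sum_ir_j^{(i)}h(y_{i+1})\to0$. Summing over $j$ gives $Eh(Y)=0$, which is impossible because $S$ meets $M$.

Define $\Phi_j(s)=E[(1,Y)\,\omega_jf_{\mu_j}(Y)/q_{G(s)}(Y)]$, with $\Phi_j(s)=0$ if $\omega_j=0$. By dominated convergence and (6), $\Phi$ and $V\circ G$ are continuous on the closure of the sequence. Also $\Phi(s)=s$ exactly when $G(s)$ is stationary. By (12) and the martingale strong law,
$$ns^{(n)}=\sum_{i<n}\Phi(s^{(i)})+o(n).$$
By the Arzelà–Ascoli theorem, every sequence $n_t\to\infty$ then has a subsequence along which $s^{(\lfloor n_te^u\rfloor)}$ converges, locally uniformly in $u\ge0$, to a solution $\sigma(u)\in\Sigma$ of $\dot\sigma=\Phi(\sigma)-\sigma$.

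Along $\sigma$, each of the nonnegative quantities $\omega_j$, $z_j-a\omega_j$ and $b\omega_j-z_j$ (for finite endpoints) satisfies $\dot x\ge-x$. Once positive, it stays positive. So $[0,\infty)$ splits into finitely many intervals, inside each of which every component has a fixed type: absent, at $a$, at $b$, or in $M$. For a fixed assignment of types, $V$ is a $C^\infty$ function of the positive weights and the means in $M$. There $\dot\omega_j=\omega_j(W(\mu_j)-1)$ and $\dot\mu_j=B(\mu_j)$, so
$$\frac{dV}{du}=-\sum_{\omega_j>0}\omega_j\{W(\mu_j)-1\}^2-\sum_{\omega_j>0,\ \mu_j\in M}\frac{\omega_jB(\mu_j)^2}{v(\mu_j)}.$$
Thus $V$ is nonincreasing along $\sigma$, and it decreases at once if $\Phi(\sigma(0))\ne\sigma(0)$. By Sard's theorem, applied to each assignment of types, the values of $V$ at stationary measures form a null set.

Suppose $V(G_n)$ does not converge. Choose $\liminf V(G_n)<c<c'<\limsup V(G_n)$ with $c$ outside this null set. There are times $n_t<n_t'$ tending to infinity such that $V(G_{n_t})\le c<V(G_n)$ for $n_t<n\le n_t'$, and $V(G_{n_t'})>c'$. A limiting solution along $n_t$ starts at level $c$, so it lies strictly below $c$ for all $u>0$. This forces $n_t'/n_t\to1$ along the subsequence. Then $V(G_{n_t'})\to c$, a contradiction.

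Hence $V$ is constant on $\Gamma$. Every point of $\Sigma$ starts a limiting solution, so $\Phi(s)=s$ on $\Sigma$. All limiting solutions are therefore constant, which is (11). □

**Lemma 5** (The distance between two means). *There is $\delta_0>0$ such that almost surely the following holds for all $i\ne j$ and all rational $\varepsilon>0$ and $\delta\in(0,\delta_0)$. Put $\Delta_n=\min(|\mu_j-\mu_i|,\delta)$. There is a convergent series $\sum e_n$ such that, whenever $\omega_i\ge\varepsilon$ and $\mu_i\in[\mu_1^0,\mu_m^0]$,*
$$\log\Delta_{n+1}\ge\min\Big\{\log\delta,\ \log\Delta_n+\frac1n\inf_{|\mu-\mu_i|\le\delta}B_n'(\mu)+e_n\Big\}.$$

**Proof.** By symmetry let $j>i$. Call $n$ active if the two conditions on component $i$ hold; this event is in $\mathcal F_n$. Choose $\eta>0$ with $Ee^{8\eta|Y|}<\infty$. If $\delta_0$ is small enough, then for active $n$ and $|\mu-\mu_i|\le\delta$ the quantities $\rho_n(\mu)$, $|\rho_n'(\mu)|$ and $|y_{n+1}-\mu|$ are at most $Z_n=C_\varepsilon e^{\eta|y_{n+1}|}$, where $C_\varepsilon\ge1$ is deterministic. Almost surely $Z_n=o(n^{1/8})$.

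Let $H_n(\mu)=\rho_n(\mu)(y_{n+1}-\mu)$. Under either (3) or (4), on this range of $\mu$,
$$T_n'=1+H_n'/n+O(Z_n^3/n^2),\qquad |H_n'|\le2Z_n^2.$$
Put $\zeta_n=\{H_n(\mu_i+\Delta_n)-H_n(\mu_i)\}/\Delta_n$ for active $n$, and $\zeta_n=0$ otherwise. For large active $n$ we have $\alpha_n(\mu_i+\Delta_n)<1$, so Lemma 3(b) gives
$$T_n(\mu_j)-T_n(\mu_i)\ge T_n(\mu_i+\Delta_n)-T_n(\mu_i)=\Delta_n\exp\{\zeta_n/n+O(Z_n^4/n^2)\}.$$
The remainders are summable. The series $\sum(\zeta_n-E[\zeta_n\mid\mathcal F_n])/n$ converges, being an $L^2$-bounded martingale. Finally, for active $n$, $E[\zeta_n\mid\mathcal F_n]$ is the average of $B_n'$ over $[\mu_i,\mu_i+\Delta_n]$. Finitely many early times are absorbed into $e_n$. □

**Theorem 1** (Global consistency of the recursive estimator). *In the model of Section 2, run (2) with gain (3) or (4) from any initial value satisfying (5). If the family is tame, then almost surely one of the following occurs.*

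*(i) $V(G_n)\to0$.*

*(ii) $K<m$; the weights and the distances between the means stay bounded away from zero; the means eventually lie in $[\mu_1^0,\mu_m^0]$; and $\lambda^{(n)}$ approaches the set of stationary points of $V$.*

*In particular, $V(G_n)\to0$ almost surely when $K\ge m$. In case (i), if $S$ has at least $K+m$ points, then $G_n\to G^0$ weakly; if also $K=m$, then $\lambda^{(n)}\to\lambda^0$.*

*Without tameness, the same conclusions hold almost surely on the event that the means stay in a compact subset of $M$.*

**Proof.** Suppose first that $V(G_n)\to0$ and that $S$ has at least $K+m$ points. Each $G\in\Gamma$ has $q_G=p$ almost everywhere. If $G$ has $L$ atoms in $M$, it charges at most $K-L$ endpoints. In the notation of Lemma 2, $p-q^\circ$ then has at least $L+m$ zeros and at most $L+m$ terms. By Lemma 1 it vanishes identically, so $G=G^0$. When $K=m$, the ordering of the means gives $\lambda^{(n)}\to\lambda^0$.

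From now on suppose $\lim V(G_n)>0$, so that Lemma 2 applies to every $G\in\Gamma$. We must prove (ii).

*Step 1. No $G\in\Gamma$ charges an endpoint.* This is clear if the means stay in a compact subset of $M$. Otherwise the family is tame. A charged endpoint is an atom of $\nu$, so we need only consider (E2), say at $a$.

By Lemma 2(a), $G\{a\}$ is continuous on $\Gamma$, so $\{G\in\Gamma:G\{a\}>0\}$ is open. By Lemma 2(c), this set equals the closed set $\{G\in\Gamma:q_G(a)=p(a)\}$. If it is nonempty, it is therefore all of $\Gamma$. In that case $\mu_1\to a$ and $q_n(a)\to p(a)$. Let $a'$ be the next point of $S$. By Lemma 2(c) and compactness, $p(a')/q_n(a')\ge1+3c$ for large $n$.

As $\mu\to a$, dominated convergence gives $f_\mu(a)\nu\{a\}\to1$ and $\mu-a\sim(a'-a)f_\mu(a')\nu\{a'\}$. The increment of $\log(\mu_1-a)$ is
$$\log\{1+\alpha_1(y_{n+1}-\mu_1)/(\mu_1-a)\}.$$
Considering separately $y_{n+1}=a$, $y_{n+1}=a'$ and $y_{n+1}>a'$, we see that for large $n$ it is at least
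$$\frac1n\left[(1+2c)\frac{1_{\{y_{n+1}=a'\}}}{P(Y=a')}-(1+c)\frac{1_{\{y_{n+1}=a\}}}{P(Y=a)}\right].$$
The bracket has mean $c$, and the series of centered indicators divided by $n$ converge almost surely. So these terms sum to $+\infty$, contradicting $\mu_1\to a$.

*Step 2. The number of atoms is constant on $\Gamma$.* Let $G_t\to G$ in $\Gamma$. By (7) and Lemma 2(b), for large $t$ the function $B_{G_t}$ is strictly increasing on a fixed neighborhood of each atom of $G$. That neighborhood therefore contains exactly one atom of $G_t$. Any further atoms would accumulate at a point $\mu\in[\mu_1^0,\mu_m^0]$ that is not an atom of $G$. Then $W_G(\mu)\le1$ by (6), contrary to Lemma 2(b).

By connectedness, all $G\in\Gamma$ have the same number $L$ of atoms, and their positions and masses are continuous in $G$. Let $x_1^{(n)}<\dots<x_L^{(n)}$ be the atoms of an element of $\Gamma$ nearest to $G_n$, in a metric for weak convergence. By compactness and (7), there are $c>0$ and rational $\varepsilon>0$, $\delta\in(0,\delta_0)$ such that, for large $n$:

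- these atoms have mass at least $3K\varepsilon$;
- they are at least $4\delta$ from each other and from $\mu_1^0,\mu_m^0$;
- $B_n'\ge c$ within distance $2\delta$ of each of them.

*Step 3. Each atom is eventually followed by exactly one component.* Fix an integer $R$ with $R^c\ge2$, fix $l$, and consider the window $n\le n'\le Rn$. At time $n$ some component $i$ has $\omega_i\ge2\varepsilon$ and $\mu_i=x_l^{(n)}+o(1)$. By (11), $\omega_i^{(n')}\ge\varepsilon$ and $\mu_i^{(n')}=x_l^{(n')}+o(1)$ throughout the window. Iterating Lemma 5 gives, for $j\ne i$ and uniformly over the window,
$$|\mu_j^{(n')}-\mu_i^{(n')}|\ge(1-o(1))\min\{\delta,\ (n'/n)^c\,|\mu_j^{(n)}-\mu_i^{(n)}|\}.\tag{13}$$

Apply this at the times $n=R^t$, for large $t$. Suppose $\mu_j>x_l+\delta/4$ at time $R^t$. By (13) and the preservation of order, the same holds at time $R^{t+1}$, and $\mu_j>x_l+\delta/5$ in between. The left side is symmetric. So the nonempty set
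$$\mathcal C_l=\{j:|\mu_j-x_l|\le\delta/4\text{ at time }R^t\}$$
is eventually nonincreasing in $t$, hence eventually constant.

In each window $i\in\mathcal C_l$. By (13), the distances from $\mu_i$ to the smallest and largest means of $\mathcal C_l$ are multiplied by at least $2-o(1)$. So is their sum, which is the diameter of these means. This diameter is at most $\delta/2$ at all times $R^t$, so it must be zero. The means are distinct, and therefore $\mathcal C_l$ is a singleton $\{i_l\}$.

Thus $\omega_{i_l}\ge\varepsilon$ eventually, and $\mu_{i_l}-x_l^{(n)}\to0$. Call the other components *spare*. They eventually stay at distance at least $\delta/5$ from every $x_l^{(n)}$, so their weights tend to zero. If there is no spare component, then $K=L<m$ and (ii) holds. We now assume that there is one and reach a contradiction.

*Step 4. Reduction to (E1) and (E3).* We can choose a spare index $J$ with $i_1<J<i_L$, or $J=i_L+1$, or $J=i_1-1$. Consider a subsequence along which $G_n\to G$ and $\mu_J\to\mu\in[a,b]$. The point $\mu$ is not an atom of $G$. If $\mu\in M$, or if $\mu$ is an endpoint of type (E2), then (6) and Lemma 2(b),(c) give
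$$\liminf W_n(\mu_J)>1\tag{14}$$
along the subsequence.

If (14) holds along all such subsequences, it holds along the whole sequence, contradicting (10). This settles the case of means that stay in a compact subset of $M$, the case $i_1<J<i_L$, and the case in which the endpoint on the side of $J$ is of type (E2). After a reflection and a translation of the data, only the following two cases remain.

*Step 5. The case $J=i_L+1$, with (E1) at $b=\infty$.* It suffices to show that $W_n(\mu_J)\to\infty$ along every subsequence on which $\mu_J\to\infty$.

Put $\mu^*=\mu_m^0$, $f^*=f_{\mu^*}$ and $\tau(\mu)=\theta(\mu)-\theta(\mu^*)$. Let $I(y)=\int_{\mu^*}^y\tau$ for $y\ge\mu^*$, and $I(y)=0$ otherwise. For $\mu\ge\mu^*$,
$$f_\mu(y)/f^*(y)=\exp\{I(\mu)-\tau(\mu)(\mu-y)\}.$$
Every true component is stochastically dominated by $f^*$, so Chernoff's inequality gives $P(I(Y)\ge z)\le e^{-z}$. The convex function $h=e^I/(3+I)^2$ is therefore integrable. By (9) and the strong law,
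$$\omega_je^{I(\mu_j)}\le C\{3+I(\mu_j)\}^2.\tag{15}$$

If $Z$ is standardized and $EZ^4\le C$, then Hölder's inequality gives $EZ^-=E|Z|/2\ge2c_1$, where $c_1=1/(4\sqrt C)$. Since $EZ^-\le c_1+P(Z\le-c_1)^{1/2}$, we get $P(Z\le-c_1)\ge c_1^2$. Take $C$ to be the kurtosis bound in (E1), put $w=c_1\sqrt{v(\mu_J)}$, and fix $A>\mu^*$. The probability of $(-\infty,A)$ under $f_{\mu_J}$ tends to zero, by (1) and dominated convergence. Hence $f_{\mu_J}$ gives probability at least $c_1^2-o(1)$ to $[A,\mu_J-w]$.

Let $y$ lie in this interval. For $j\ge J$, put $X_j=\tau(\mu_j)(\mu_j-y)$, so that $X_j\ge\tau(\mu_J)w$. Since $w$ is bounded away from zero,
$$I(\mu_j)\le\tau(\mu_j)(\mu_j-\mu^*)\le X_j\{1+(\mu_J-\mu^*)/w\}\le C\mu_JX_j.$$
By (15) and (E1), uniformly in $y$,
$$\frac{\omega_jf_{\mu_j}(y)}{f^*(y)}\le C\mu_J^2(1+X_j)^2e^{-X_j}\le C\mu_J^2e^{-\tau(\mu_J)w/2}\to0.$$

The means with $j<J$ are eventually at most some constant $\mu'<\mu^*$. By (1), their total contribution to $q_n(y)$ is at most $f_{\mu'}(y)\le Ce^{-cA}f^*(y)$, with $c,C$ independent of $A$. Since $p\ge\omega_m^0f^*$, restricting $W_n(\mu_J)=\int f_{\mu_J}\,p/q_n\,d\nu$ to the interval gives
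$$\liminf W_n(\mu_J)\ge c_1^2\,\omega_m^0\,e^{cA}/C.$$
As $A$ is arbitrary, $W_n(\mu_J)\to\infty$.

*Step 6. The case $J=i_1-1$, with (E3) at $a=0$.* Here a spare component may form a spike at the origin, so we do not prove (14). We show that such a spike would push the mean away from the origin.

Write $\theta_j=\theta(\mu_j)$. As $\mu\to0$, we have $\theta=\theta(\mu)\to-\infty$, and Karamata's theorem (Feller, 1971, XIII.5) gives $e^{\varphi(\theta)}\sim C|\theta|^{-\kappa}$. Under $f_\mu$, the moment generating function of $|\theta|y$ thus converges on $(-\infty,1)$ to that of a gamma variable $Z$ with shape $\kappa$ and scale one. In particular $|\theta|\mu\to\kappa$.

We first show that
$$\omega_j\le C\mu_j^\kappa.\tag{16}$$
Let $F_n(t)$ count the observations up to time $n$ that are at most $t$. Chernoff's inequality gives
$$P\{F_n(t)>2nP(Y\le t)+4\log n\}\le n^{-4}.$$
Apply the Borel–Cantelli lemma with $t=2^{-l}$, $0\le l\le n$. Since $P(Y\le t)\le Ct^\kappa$ and $F_n$ is monotone, we get $F_n(t)\le C(nt^\kappa+\log n)$ for all $t>0$ and large $n$. Now (9) with $h(y)=(1-y/(2\mu_j))_+$ gives $N_j\le C(n\mu_j^\kappa+\log n)$. If $n\mu_j^\kappa<\log n$, then $N_j\le C\log n$, and Lemma 3(c) gives $\mu_j\ge c/\log n$. For large $n$ this contradicts $n\mu_j^\kappa<\log n$. So eventually $n\mu_j^\kappa\ge\log n$, which proves (16).

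Put $\chi_n=y_{n+1}/\mu_J-1$ and $D_n=E[\rho_n(\mu_J)\chi_n\mid\mathcal F_n]$. Consider a subsequence along which $\mu_J\to0$. By (16), we may refine it so that $G_n\to G$ and, for $j\le J$,
$$\omega_je^{-\varphi(\theta_j)}\to\gamma_j<\infty,\qquad \theta_j/\theta_J\to t_j\in[1,\infty].$$
By (1), spare components with $j>J$ contribute $o(1)$ to $q_n$ near the origin. Hence, locally uniformly in $z>0$,
$$\frac p{q_n}\Big(\frac z{|\theta_J|}\Big)\to g(z)=\frac{p(0)}{q_G(0)+\sum_{j\le J}\gamma_je^{-t_jz}}.$$
The bound $p/q_n\le p/(\varepsilon f_{\mu_{i_1}})\le Ce^{Cy}$ provides uniform integrability. Therefore $E[\rho_n(\mu_J)\chi_n^2\mid\mathcal F_n]$ stays bounded along the subsequence, and
$$W_n(\mu_J)\to Eg(Z)>0,\qquad D_n\to\operatorname{Cov}(Z,g(Z))/\kappa.$$
The function $g$ is nondecreasing. So the covariance is nonnegative, and it vanishes only if $g$ is constant. In that case $g=p(0)/q_G(0)$, which exceeds one by Lemma 2(c).

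When $\mu_J$ is bounded away from zero, $f_{\mu_J}/q_n\le f_{\mu_J}/(\varepsilon f_{\mu_{i_1}})$ is bounded on $[0,\infty)$, and (14) applies. Combining the two cases, the sequences $W_n(\mu_J)$, $D_n$ and $E[\rho_n(\mu_J)\chi_n^2\mid\mathcal F_n]$ are bounded, and $\liminf W_n(\mu_J)>0$. Moreover, every limit point $(\mu,W,D)$ of $(\mu_J,W_n(\mu_J),D_n)$ satisfies
$$D\ge0\ \text{ if }\mu=0,\qquad W>1\ \text{ if }\mu>0\text{ or }D=0.\tag{17}$$
By (10), $N_J\ge n^c$ eventually.

For rational $\eta>0$, let $\psi(\mu)=\log\{\mu/(\mu+\eta)\}$. Then $\psi\le0$ and $|\psi''(\mu)|\le\mu^{-2}$. Once $\alpha_J\le1/2$, Taylor's formula and Lemma 3(a) give
$$\psi(\mu_J^{(n+1)})-\psi(\mu_J)\ge\frac\eta{\mu_J+\eta}\,\frac{r_J\chi_n}{N_J}-\frac{3r_J(1+\chi_n^2)}{N_J^2}.$$
The conditional mean of the last term is $O(1/(nN_J))$, which is summable. So is the conditional second moment of the first term. A nonnegative series converges almost surely where its conditional means are summable, and a martingale converges almost surely where its conditional variances are summable (Durrett, 1996, Chapter 4). These facts apply simultaneously to all indices and all rational $\eta$. Since $\psi\le0$, we obtain
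$$\sum_{i<n}\frac\eta{\mu_J^{(i)}+\eta}\,\frac{D_i}i\le C.\tag{18}$$

We finish by averaging, as is done with growth rates in the theory of permanence (cf. Schreiber, 2000). For $i<n$, put mass $1/(i\log n)$ at $(\mu_J^{(i)},W_i(\mu_J^{(i)}),D_i)$. Let $\Pi$ be a weak limit point of these measures. It is a probability measure carried by limit points, so (17) holds $\Pi$-almost everywhere. By (10) and (18),
$$\int W\,d\Pi\le1,\qquad\int\frac\eta{\mu+\eta}\,D\,d\Pi\le0.$$
Letting $\eta\downarrow0$ gives $\int_{\{\mu=0\}}D\,d\Pi\le0$. By (17), $D=0$ almost everywhere on $\{\mu=0\}$, and hence $W>1$ almost everywhere. This contradicts $\int W\,d\Pi\le1$ and completes the proof. □

**Remark.** Components with equal means receive the same update forever, and act as one component with their combined weight. Theorem 1 therefore identifies the successful initial means exactly. Suppose the family is tame, $S$ has at least $2m$ points, and the weights satisfy (5). If at least $m$ of the initial means are distinct, then $V(G_n)\to0$ with probability one. Otherwise this has probability zero, since measures with fewer than $m$ atoms cannot converge to $G^0$.

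Once consistency is known, a standard local argument gives a rate that holds from every admissible start. Let $I_F$ denote the Fisher information of the observed mixture.

**Theorem 2** (Rate of convergence). *In the setting of Theorem 1, let the family be tame, let $K=m$, and let $S$ have at least $2m$ points. Then the smallest eigenvalue $\beta_0$ of $I_{CF}(\lambda^0)^{-1}I_F(\lambda^0)$ is positive, and almost surely*
$$\|\lambda^{(n)}-\lambda^0\|=o(n^{-\beta})\qquad\text{for every }0<\beta<\min(\beta_0,1/2).$$

**Proof.** A null vector of $I_F(\lambda^0)$ would give a nonzero exponential polynomial with $2m$ coefficients that vanishes on $S$. Lemma 1 excludes this, so $\beta_0>0$.

Near $\lambda^0$ the ratios $\rho_n(\mu_j)\le1/\omega_j$ are bounded. So the increment of $\lambda^{(n)}$ has conditional mean $-n^{-1}I_{CF}^{-1}\nabla V+O(n^{-2})$ and conditional second moment $O(n^{-2})$. Also $\nabla V(\lambda)=I_F(\lambda^0)(\lambda-\lambda^0)+O(\|\lambda-\lambda^0\|^2)$.

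Choose $\beta<\beta_1<\beta_2<\min(\beta_0,1/2)$, and put $Q_n=(\lambda^{(n)}-\lambda^0)^{\mathrm T}I_{CF}(\lambda^0)(\lambda^{(n)}-\lambda^0)$. In a small neighborhood of $\lambda^0$, with a deterministic $C$,
$$E[Q_{n+1}\mid\mathcal F_n]\le(1-2\beta_2/n)Q_n+Cn^{-2}.$$
For a suitable $C'$, the process $n^{2\beta_1}Q_n+C'n^{2\beta_1-1}$ is therefore a nonnegative supermartingale, when started at any large time and stopped on leaving the neighborhood. By Theorem 1, the iterates eventually remain in the neighborhood. Hence $Q_n=O(n^{-2\beta_1})$ almost surely. □

## 4. Conclusion

For mixtures of a tame one-parameter exponential family, Titterington's recursion and online EM with harmonic steps recover the true density from every start satisfying (5), provided that the weights are estimated and enough components are fitted. Neither separation of the true components nor stability of the iterates has to be assumed. The result is asymptotic. It does not bound the time spent near a false stationary point, which can be very long even for population EM (Balanov and Bendory, 2026).

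The proof relies on the order of the real line, so it does not cover components with several unknown parameters. Nor does it cover the MAP variant of Wang and Zhao (2006), in which the prior can give different components different update maps. We do not know whether tameness can be dropped from the unconditional part of Theorem 1.
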